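# A Pollaczek–Khinchine Formula for Optimal Bidirectional Allocation in One-dimensional Service Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of users to a denser set of servers on a line when requests may travel in either direction. For Poisson users and unit-capacity servers placed by an arbitrary renewal process, we find the exact distribution of the request distance under the optimal policy, for every strictly convex cost and every stable load. For quadratic cost, the signed distance is distributed as a randomly weighted sum of the service times in a length-biased M/G/1 busy period. This yields a transform formula and a closed form for the optimal cost. These results follow from an identity that reduces the unbalanced line to a balanced ring of random size. The identity requires unit capacities and i.i.d. server gaps, each taken together with the users in it. It holds for every *local* policy, including the optimal, Gale–Shapley, Nearest Neighbor and Move to Right policies. We also find the heavy traffic limit of the optimal policy for the costs $|d|^\beta$, $\beta>1$, with any fixed server capacity and with independent renewal users and servers whose spacings have all moments. For $\beta=2$ the limit is a product of two independent normal variables.

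## 1 Introduction

In a distributed service network each server can take a limited number of users, and the delay or energy spent on a request grows with the distance it travels. A designer wants to know how far requests travel under the best allocation, and how this depends on the load and on the placement of servers.

Panigrahy et al. [1] studied these questions on a line. They showed that if all requests move in one direction, position plays the role of time and the network is a queue. This gives closed forms for the request distance $d$ and for the path loss cost $d^\beta$, where typically $2\le\beta\le4$. For the optimal bidirectional policy they gave a dynamic program and simulations. The obstacle to a formula is that this policy must choose which servers to leave idle, and each choice can depend on distant users on both sides.

In this paper we remove that obstacle. Start at a server and walk right, up to the last server at which the numbers of users and servers passed are equal. Bend this stretch into a ring. We show that, if the ring is nonempty, a uniformly chosen request on it has exactly the steady-state distribution of a request on the infinite line. No server on the ring is idle, so the difficult choice disappears.

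Our contributions are as follows.

1. **A reduction to balanced rings** (Theorems 1 and 2). It holds for every local policy, provided that capacities are one and the server gaps, with the users in them, are i.i.d. On a finite ring, exchangeability suffices.
2. **The exact solution of the optimal policy** for Poisson users and unit-capacity renewal servers.
   - We obtain the distribution of the signed request distance $D$ for every strictly convex cost (Theorem 3).
   - For quadratic cost we obtain its transform (Theorem 4). If users have density $\lambda$, inter-server distances have finite moments $m_1,m_2,m_3$, and $\rho=\lambda m_1<1$, then
$$\mathbb E[D^2]=\frac1{12m_1}\left[\frac{m_3}{1-\rho}+\frac{\lambda m_2^2}{(1-\rho)^2}\right].\tag{1}$$
   - We obtain the expected optimal quadratic cost for $n$ users and $M\ge n$ servers placed uniformly on a circle (Corollary 1).
3. **A heavy traffic limit** for the costs $|d|^\beta$, $\beta>1$ (Theorem 5). It allows any fixed capacity, and renewal users and servers whose spacings have all moments and are not both constant.

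Section 2 reviews related work and Section 3 sets up the model. Section 4 proves the reduction. Section 5 solves the optimal policy, and Section 6 treats heavy traffic. We conclude in Section 7. Two lemmas are proved in the Appendix.

## 2 Related Work

*Poisson Matching:* Holroyd et al. [2, 3] studied stable and cost-minimal matchings at equal densities. For unequal densities on the line, Abadi and Prabhakar [4] bounded the mean distance of the stable matching, and [1] solved the unidirectional policies. Zhai, Shen and Ouyang [5] gave approximate formulas for the optimal mean distance with unequal numbers of points. We know of no earlier exact result for the distribution of the optimal distance, or for the optimal quadratic cost, at unequal densities.

*Euclidean Bipartite Matching:* With equal numbers of points on a circle and a convex cost, an optimal matching is a cyclic shift [6]. Its large-size limit is described by a Brownian bridge [7, 8]. Xu [9] recently proved that the mean cost of a balanced matching equals that of a semidiscrete problem with Dirichlet masses. The cost formula in our Lemma 4 can also be derived from his identity. The sawtooth representation in Section 5.3 is the one behind Watson's statistic [10].

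*Ballot Theorems and Parking:* Lemma 3 is a version of the ballot theorem of Takács [11], proved by the usual rotation argument. Chassaing and Louchard [12] related one-way parking to the additive coalescent. Nadeau [13] and Varin [14] showed that parking counts and the law of the vacant set are the same for all local parking rules. Our definition of locality adapts theirs, and also allows earlier users to be reassigned. Rahat et al. [15] used the coalescent to analyze online greedy assignment on a cycle. Theorem 1 concerns the request distances, which do depend on the policy.

*Queues and Burgers Turbulence:* Our identity (3) resembles Spitzer's identity [16], and Theorem 5 is a bidirectional counterpart of Kingman's exponential limit [17]. Carraro and Duchon [18] and Bertoin [19] solved the Burgers equation with Brownian or one-sided Lévy initial data. That problem is a continuum relative of the quadratic case, and it suggested that busy periods should appear. Our proofs do not use it.

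## 3 Technical Preliminaries

### 3.1 User and server spatial distributions

Servers are located at $s_j$, $j\in\mathbb Z$, with $s_0=0$ and gaps $X_j=s_j-s_{j-1}>0$. They have capacity one except in Section 6. No user is located exactly at a server. Users carry distinct *marks*, which in random models are i.i.d. uniform on $[0,1]$. Marks serve only to break ties and to order the users.

The $j$th *piece* consists of the gap $X_j$ and the marked users in $(s_{j-1},s_j)$, with positions measured from $s_{j-1}$. Let $N_k$ be the number of users in pieces $1,\dots,k$, with $N_0=0$.

Our main example is the model called PRGS in [1]. The gaps are i.i.d. with distribution $F_X$ and moments $m_q=\mathbb E[X^q]$, where $m_1=1/\mu$. The users form an independent Poisson process of density $\lambda$, and $\rho=\lambda/\mu\in(0,1)$. The pieces are then i.i.d., with $\mathbb E[N_1]=\rho$.

### 3.2 Allocation policies

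An *allocation* sends a finite set of users to distinct servers. Unused servers are *idle*. A user at $r$ sent to a server at $s$ has *displacement* $s-r$ and request distance $|s-r|$. A *policy* chooses an allocation as a measurable function of the servers and the marked users.

A *cost* is a continuous function $\varphi$ with $\varphi(0)=0$ that increases strictly to infinity as its argument moves away from $0$ in either direction. We consider the following policies from [1].

- **Optimal:** minimize the sum of $\varphi$ over all displacements. Ties are broken by listing the displacements in order of marks and taking the lexicographically smallest list.
- **Nearest Neighbor (NN):** process the users from left to right, giving each the closest idle server.
- **Gale–Shapley (GS):** repeatedly match the closest pair of an unallocated user and an idle server.
- **Move to Right (MTR)** and **Unidirectional Gale–Shapley (UGS):** the versions of NN and GS, respectively, in which displacements must be positive.

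In the last four policies, ties between users are broken by marks, and ties between servers in favor of the left one.

## 4 Local Allocation Policies

A *cell* of an allocation is the closed interval between two consecutive idle servers, together with the servers and marked users in it.

**Definition 1.** A policy is *local* if the following hold whenever one user is added.

1. Users outside the cell containing the new user keep their servers.
2. The users of that cell, including the new one, are allocated to its interior servers and one of its two end servers. The rule for doing so depends only on the cell and the new user, up to translation.

By induction, a cell with $k$ gaps has $k-1$ users, and they occupy its interior servers. Adding users never makes a busy server idle.

### 4.1 Stretches and rings

A *stretch* is a finite sequence of consecutive pieces. It is *closed* if the policy, applied to its users alone, leaves both end servers idle. If these users are added one at a time, the rule never looks outside the stretch while both ends are idle. Hence closedness, and the allocation of a closed stretch, depend only on the stretch. They do not depend on the order of insertion, because the policy is a function of the set of users.

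If $N_k\le k$, we form the *ring* $\mathcal R_k$ from pieces $1,\dots,k$ by identifying $s_k$ with $s_0$. We allocate it by inserting the users in order of marks, using the rule of Definition 1. When only one server is idle, the cell is the whole ring cut open at that server. Displacements are measured within cells. The ring is *balanced* if $N_k=k$. For a function $f$, write
$$G_k(f)=\sum_{\text{users of }\mathcal R_k}f(\text{displacement}),$$
with the convention $G_0(f)/0=0$.

**Lemma 1.** *NN, GS, MTR, UGS and the optimal policy for any cost are local. For the optimal policy, the ring allocation just defined minimizes the total cost over all allocations on the ring, where a request may travel any distance in either direction.*

*Proof.* See Appendix A.1. ∎

**Lemma 2.** *Cut a ring at one or more servers. Under a local policy and any order of insertion, these servers all remain idle if and only if all the resulting stretches are closed. In that case each stretch is allocated as if it were alone.*

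*Proof.* Until one of the chosen servers is taken, each stretch evolves as it would alone. A server that is taken stays busy. ∎

In particular, the order of insertion is irrelevant on a ring with an idle server. The same argument applies when the line is cut at finitely many servers.

**Lemma 3.** *If $k$ pieces containing $\nu$ users in total are put in uniformly random order, they form a closed stretch with probability $(1-\nu/k)^+$, under every local policy.*

*Proof.* A closed stretch has at most $k-1$ users, so assume $\nu<k$. The stretch is closed if and only if $s_0$ is idle in $\mathcal R_k$. Exactly $k-\nu$ of the $k$ servers are idle, and the law of the order is invariant under rotation. ∎

### 4.2 Reduction of a finite ring

**Theorem 1.** *Put $M$ pieces, containing at most $M$ users in total, in uniformly random order. Let $K=\max\{0\le k\le M:N_k=k\}$. For every local policy and every function $f$,*
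$$\mathbb E\left[\frac{G_M(f)}M\right]=\mathbb E\left[\frac{G_K(f)}K\right].$$

*Proof.* The claim is trivial if $N_M=M$ or $M=1$. In the remaining case we show that
$$\frac{\mathbb E[G_M(f)]}M=\frac{\mathbb E[G_{M-1}(f)]}{M-1}.\tag{2}$$
The theorem then follows by induction on $M$. Indeed, given the last piece, the others are in uniformly random order, contain at most $M-1$ users, and define the same $K$.

Let $k\in\{M-1,M\}$. The total $G_k(f)$ is the sum of the changes caused by the successive insertions. Each insertion takes place in a cell whose left end is one of the $k$ servers. By rotation invariance, $\mathbb E[G_k(f)]/k$ is the expected sum of the changes caused by insertions into cells with left end $s_0$.

Fix a user $u$, and call a user *earlier* if its mark is smaller than that of $u$. Let $E_{u,a}$ be the following event: $u$ lies in the first $a$ pieces, and these pieces, with their earlier users only, form a closed stretch with exactly $a-1$ users. On this event, let $\delta_{u,a}$ be the change in the total when $u$ is inserted into this cell. Both $E_{u,a}$ and $\delta_{u,a}$ are determined by the first $a$ pieces. The event forces $a\le N_M\le M-1$.

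Let $C_{u,a,k}$ be the event that pieces $a+1,\dots,k$, with their earlier users only, form a closed stretch. We take it to be certain if $a=k$. By Lemma 2, the cell of $\mathcal R_k$ receiving $u$ consists of pieces $1,\dots,a$ exactly when $E_{u,a}\cap C_{u,a,k}$ occurs. Thus
$$\frac{\mathbb E[G_k(f)]}k=\sum_u\sum_{a=1}^{M-1}\mathbb E\big[\delta_{u,a};\,E_{u,a}\cap C_{u,a,k}\big].$$

Condition on the first $a$ pieces and suppose that $E_{u,a}$ occurs. Let $\nu$ be the number of earlier users in the other $M-a$ pieces. Then $\nu\le M-1-a$. By Lemma 3, $C_{u,a,M}$ has conditional probability $1-\nu/(M-a)$.

If $a=M-1$, then $\nu=0$, and both $C_{u,a,M}$ and $C_{u,a,M-1}$ are certain. Otherwise let $\nu'\le\nu$ count the earlier users in pieces $a+1,\dots,M-1$. Conditioning also on the last piece and applying Lemma 3, we find that $C_{u,a,M-1}$ has conditional probability
$$1-\frac{\mathbb E[\nu']}{M-1-a}=1-\frac{\nu}{M-a}.$$
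The sums for $k=M$ and $k=M-1$ therefore agree term by term. This proves (2). ∎

### 4.3 Reduction of the line

**Theorem 2.** *Suppose that the pieces are i.i.d. with $\mathbb E[N_1]=\rho\in(0,1)$. Apply a local policy to the users in $(s_0,s_M)$, with all servers available. As $M\to\infty$, the empirical distribution of their displacements converges almost surely to the law of a random variable $D$.*

*Let $K=\max\{k\ge0:N_k=k\}$. Then $\mathbb P(K\ge1)=\rho$, and for every bounded or nonnegative measurable $f$,*
$$\mathbb E[f(D)]=\mathbb E\left[\frac{G_K(f)}K\,\Big|\,K\ge1\right]=\frac{1-\rho}\rho\sum_{k\ge1}\frac1k\,\mathbb E\big[G_k(f);\,N_k=k\big].\tag{3}$$
*Under the optimal policy, the cost per user converges almost surely to $\mathbb E[\varphi(D)]\le\infty$.*

*Proof.* **Steady state.** Call $s_j$ *right-safe* if every finite set of users to its right, allocated alone, leaves it idle. This event depends only on the pieces to the right of $s_j$. It is the decreasing limit of the events that the users in the next $M$ pieces leave $s_j$ idle. By Lemma 3, each of these has probability at least $\mathbb E(1-N_M/M)^+\ge1-\rho$.

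Define *left-safe* similarly, and let $J$ be the set of indices of servers that are safe on both sides. By independence and the ergodic theorem, $J$ has a density, which is at least $(1-\rho)^2$.

By the argument of Lemma 2, the servers in $J$ are idle for every finite set of users. The stretches between consecutive elements of $J$ are therefore closed. Allocating each of them alone defines a stationary allocation of all users. Define the law of $D$ by letting $\rho\,\mathbb E[f(D)]$ be the expected sum of $f$ over the displacements of the users of piece 1 in this allocation.

The allocation of the users in $(s_0,s_M)$ agrees with the stationary one between the first and last elements of $J\cap[0,M]$. Almost surely, the number $B_M$ of remaining users is $o(M)$, because $J$ has positive density and $N_M/M\to\rho$. The ergodic theorem gives the convergence of the empirical distribution.

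The optimal cost increases with the set of users. It thus lies between the stationary costs of the windows obtained by shrinking and by enlarging $[0,M]$ to the nearest elements of $J$. This gives the convergence of the cost per user.

**Comparison with a large ring.** Almost surely $N_M<M$ for all large $M$. We may then fill $\mathcal R_M$ in any order, and we insert the $B_M$ remaining users last. Before they arrive, all servers in $J\cap[0,M]$ are idle. Each of these users takes one idle server, and if that server is in $J\cap[0,M]$, it is the first or last one still idle there.

So all elements of $J\cap[0,M]$ stay idle, except possibly the first $B_M$ and the last $B_M$. These exceptions lie within $o(M)$ pieces of the ends. By Lemma 2, the ring allocation agrees with the stationary one for all but $o(M)$ users. Hence $G_M(f)/M\to\rho\,\mathbb E[f(D)]$ almost surely for bounded $f$.

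Now apply Theorem 1 conditionally on the unordered collection of the first $M$ pieces, on the event $N_M\le M$. The index $K$ of Theorem 1 eventually equals the present $K$, which is finite. Bounded convergence gives
$$\rho\,\mathbb E[f(D)]=\mathbb E[G_K(f)/K].$$
Taking $f=1$ shows that $\mathbb P(K\ge1)=\rho$. By independence of the pieces, the conditional probability of $K=k$ given the first $k$ pieces is
$$\mathbf 1\{N_k=k\}\,\mathbb P(K=0)=(1-\rho)\mathbf 1\{N_k=k\}.$$
This proves (3) for bounded $f$. Monotone convergence extends it to $f\ge0$. ∎

## 5 Optimal Matching with Poisson Requests

For a strictly convex cost $\varphi$ and a bounded measurable function $g$ on $[0,1]$, let $a_\varphi(g)$ be the unique minimizer of $a\mapsto\int_0^1\varphi(g(x)-a)\,dx$. Let $U,U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$ and independent of everything else. To gaps $X_1,\dots,X_k$ we associate the bridge
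$$b(x)=\sum_{i=1}^kX_i\big(\mathbf 1\{U_i\le x\}-x\big),\qquad0\le x\le1.\tag{4}$$

### 5.1 The balanced ring

**Lemma 4.** *Form a ring from fixed gaps $X_1,\dots,X_k$ in uniformly random order, and place $k$ independent uniform users on it. Under the optimal policy for a strictly convex cost $\varphi$, a uniformly chosen user has displacement distributed as $b(U)-a_\varphi(b)$. Under the optimal policy for any convex cost,*
$$\frac{\mathbb E[G_k(\varphi)]}k=\mathbb E\min_a\int_0^1\varphi(b(x)-a)\,dx.$$

*Proof.* Suppose first that $\varphi$ is strictly convex, and let $\ell=\sum X_i$. Rotate the servers by an independent uniform amount, which does not change the law of the displacements. Unroll the ring into increasing sequences of users and servers with $r_{i+k}=r_i+\ell$, $s_{j+k}=s_j+\ell$ and $r_0\le0<r_1$.

A ring allocation is a bijection $\eta$ of $\mathbb Z$ with $\eta(i+k)=\eta(i)+k$. If $i<i'$ and $\eta(i)>\eta(i')$, then $i\not\equiv i'\pmod k$, and exchanging their servers in every period lowers the cost. So by Lemma 1 the optimal policy gives a shift, $\eta(i)=i+\kappa$.

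Let $N(x)=\max\{i:r_i\le x\}$, and define
$$A_j(f)=\sum_{i=1}^kf(s_{i+j}-r_i),\qquad Y_j(x)=s_{N(x)+j+1}-x.$$
The function $Y_j$ has period $\ell$. For locally Lipschitz $f$, integration over each interval $[r_i,r_{i+1})$ gives
$$A_{j+1}(f)-A_j(f)=\int_0^\ell f'(Y_j(x))\,dx.\tag{5}$$

Each server is uniformly located on the ring, independently of the sequence of $k$ gaps that follows it, and that sequence is in uniformly random order. On $[0,\ell]$, the path $Y_j$ starts at $s_{j+1}$, has slope $-1$, and jumps by these gaps at the successive users. Consequently, for every nonnegative functional $H$ of paths on $[0,\ell]$,
$$\mathbb E\sum_{j\in\mathbb Z}H(Y_j)=\frac k\ell\int_{\mathbb R}\mathbb E\,H\big(b(\cdot/\ell)+a\big)\,da.\tag{6}$$

Put $I(g)=\int_0^\ell\varphi'(g(x))\,dx$, where $\varphi'$ is the right derivative. Then $I(b(\cdot/\ell)+a)$ is negative for $a<-a_\varphi(b)$ and positive for $a>-a_\varphi(b)$. By (6), almost surely no $I(Y_j)$ is zero. The sequence $I(Y_j)$ increases, so (5) with $f=\varphi$ shows that $j<\kappa$ if and only if $I(Y_j)<0$.

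Now let $f$ be smooth with compact support. Since $A_j(f)=0$ for very negative $j$, summing (5) gives
$$G_k(f)=A_\kappa(f)=\sum_j\mathbf 1\{I(Y_j)<0\}\int_0^\ell f'(Y_j(x))\,dx.$$
Apply (6) to the positive and negative parts, which are integrable. We obtain
$$\mathbb E[G_k(f)]=k\,\mathbb E\int_{-\infty}^{-a_\varphi(b)}\!\int_0^1f'(b(x)+a)\,dx\,da=k\,\mathbb E\,f\big(b(U)-a_\varphi(b)\big).$$
This identifies the law, and hence the expected cost.

For a general convex cost, apply the result to $\varphi(d)+\delta d^2$ and let $\delta\downarrow0$. Both sides converge, because optimal displacements and optimal residuals $b-a$ are bounded by $2\ell$. ∎

### 5.2 Request distance distribution

**Theorem 3.** *Under PRGS, choose $k\ge1$ and $(X_1,\dots,X_k)$ from the probability distribution*
$$\frac{1-\rho}\rho\,e^{-\lambda\ell}\frac{(\lambda\ell)^k}{k!}\prod_{i=1}^kdF_X(x_i),\qquad\ell=x_1+\dots+x_k,\tag{7}$$
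*and let $b$ be the bridge (4). Under the optimal policy for a strictly convex cost $\varphi$,*
$$D\overset d=b(U)-a_\varphi(b).$$
*For every convex cost, the optimal cost per user is $\mathbb E\min_a\int_0^1\varphi(b(x)-a)\,dx$.*

*Proof.* Given the gaps, the event $N_k=k$ has probability $e^{-\lambda\ell}(\lambda\ell)^k/k!$. Given this event as well, the users are independent and uniform on $\mathcal R_k$. Since this probability is symmetric in the gaps, Lemma 4 applies to each term of (3). Taking $f=1$ in (3) shows that (7) has total mass one. ∎

**Remark 1.** Consider the M/G/1 queue with arrival rate $\lambda$ and service distribution $F_X$. The service times of a busy period, listed in random order, have law $e^{-\lambda\ell}(\lambda\ell)^{k-1}\prod dF_X(x_i)/k!$, and the mean length of a busy period is $m_1/(1-\rho)$ [11]. Thus (7) is the law of a length-biased busy period.

### 5.3 Quadratic cost

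Write $\operatorname{sinc}x=(\sin x)/x$, and define
$$h_\theta(z)=\int_0^\infty\operatorname{sinc}(\theta x/2)\,e^{-\lambda x(1-z)}\,dF_X(x),\qquad|z|\le1.$$

**Theorem 4.** *Consider the optimal policy for $\varphi(d)=d^2$ under PRGS.*

*(i) With $(k,X_1,\dots,X_k)$ drawn from (7), and independent $V_i$ uniform on $[-\frac12,\frac12]$,*
$$D\overset d=\sum_{i=1}^kX_iV_i.$$

*(ii) For real $\theta\ne0$, the equation $z=h_\theta(z)$ has a unique root $z_\theta$ in the closed unit disk, and*
$$\mathbb E[e^{i\theta D}]=\frac{1-\rho}\rho\cdot\frac{h_\theta'(z_\theta)}{1-h_\theta'(z_\theta)}.$$

*(iii) If $m_3<\infty$, the optimal cost per user is given by (1).*

*Proof.* (i) Here $a_\varphi(b)=\int_0^1b$. Writing $\{\cdot\}$ for the fractional part,
$$b(x)-\int_0^1b=\sum_{i=1}^kX_i\left(\tfrac12-\{x-U_i\}\right).\tag{8}$$
For each fixed $x$, the factors in parentheses are i.i.d. uniform on $[-\frac12,\frac12]$. Now apply Theorem 3.

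(ii) Let $g$ be a real function with $\mathbb E|g(X)|<1$, and put $h(z)=\mathbb E[g(X)e^{-\lambda X(1-z)}]$. Then $|h|\le\mathbb E|g(X)|$ on the closed unit disk. Choose $r$ with $\mathbb E|g(X)|<r<1$. By Rouché's theorem, $z-h(z)$ has exactly one zero $z_*$ in $|z|<r$, and it is simple. There is no other zero in the closed unit disk. Hence
$$\sum_{k\ge0}[z^k]h(z)^k=\frac1{2\pi i}\oint_{|z|=r}\frac{dz}{z-h(z)}=\frac1{1-h'(z_*)}.$$
For i.i.d. gaps, $[z^k]h(z)^k$ is the expectation of $\prod_{i\le k}g(X_i)\cdot e^{-\lambda\ell}(\lambda\ell)^k/k!$. Removing the term $k=0$, we find that under (7),
$$\mathbb E\prod_{i=1}^kg(X_i)=\frac{1-\rho}\rho\cdot\frac{h'(z_*)}{1-h'(z_*)}.\tag{9}$$
Take $g(x)=\mathbb E[e^{i\theta xV_1}]=\operatorname{sinc}(\theta x/2)$.

(iii) By (i), $\mathbb E[D^2]=\mathbb E[Q]/12$, where $Q=\sum X_i^2$ under (7). Use (9) with $g(x)=e^{-tx^2}$ and let $t\downarrow0$. The root $z_*$ lies in $(0,1)$. It tends to $1$, which is the only fixed point of $\mathbb E[e^{-\lambda X(1-z)}]$ in $[0,1]$ because $\rho<1$. From
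$$1-z_*=\mathbb E\big[1-e^{-tX^2-\lambda X(1-z_*)}\big]$$
we get $1-z_*\sim tm_2/(1-\rho)$. Therefore
$$\rho-h'(z_*)=\mathbb E\big[\lambda X(1-e^{-tX^2-\lambda X(1-z_*)})\big]\sim t\left(\lambda m_3+\frac{\lambda^2m_2^2}{1-\rho}\right).$$
By (9),
$$1-\mathbb E[e^{-tQ}]=\frac{\rho-h'(z_*)}{\rho\,(1-h'(z_*))}.$$
Dividing by $t$ and letting $t\downarrow0$ gives (1). ∎

Table 1 evaluates (1) for three of the server placements considered in [1].

| Inter-server distance, mean $1/\mu$ | Optimal $\mathbb E[D^2]$ |
|---|---|
| Deterministic | $1/[12\mu^2(1-\rho)^2]$ |
| Uniform on $[0,2/\mu]$ | $(9-\rho)/[54\mu^2(1-\rho)^2]$ |
| Exponential | $(3-\rho)/[6\mu^2(1-\rho)^2]$ |

*Table 1: Optimal quadratic cost per user with Poisson users and unit capacities.*

### 5.4 Finite networks

**Corollary 1.** *Place $n$ users and $M\ge n$ unit-capacity servers independently and uniformly on a circle of length one. The expected minimum sum of squared arc distances is*
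$$\frac16\sum_{k=1}^n(2k+1)\,\frac{n!\,M!}{(n-k)!\,(M+k+1)!}.$$

*Proof.* Seen from a given server, the pieces are exchangeable. Given $K=k$, the first $k$ gaps are exchangeable, and given these gaps the users of $\mathcal R_k$ are independent and uniform. By Theorem 1, Lemma 4 and (8), the expected cost is $\frac M{12}\mathbb E\sum_{i\le K}X_i^2$.

Let $\mathcal C(z)$ be the Catalan generating function and let $\mathcal B(z)=(1-4z)^{-1/2}$. We use the standard coefficients [20]
$$[z^j]\mathcal C^d=\frac{d\,(2j+d-1)!}{j!\,(j+d)!}\quad(d\ge1),\qquad[z^j]\mathcal B\mathcal C^d=\binom{2j+d}j.$$

Suppose $n<M$. Given the first $k$ pieces with $N_k=k$, the probability that $K=k$ is $(M-n)/(M-k)$. This follows from Theorem 1 with $f=1$, applied to the remaining pieces. Also, $s_k$ has the $\mathrm{Beta}(k,M-k)$ law, and $\mathbb E[\sum_{i\le k}X_i^2\mid s_k]=2s_k^2/(k+1)$. The expected cost is thus
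$$\sum_{k=1}^n\frac{M(M-n)}{6(k+1)(M-k)}\binom nk\mathbb E\big[s_k^{k+2}(1-s_k)^{n-k}\big]
=\frac{n!\,M!}{6(n+M+1)!}\sum_{k=1}^nk\binom{2k+1}k[z^{n-k}]\mathcal C^{M-n}.$$
The right side is also correct for $n=M$, where $K=M$ and the cost is $M/(6(M+1))$.

Put $y=z\mathcal C^2=\mathcal C-1$. Then $z=y/(1+y)^2$ and $\mathcal B\mathcal C=(1+y)^2/(1-y)$, so
$$\sum_kk\binom{2k+1}kz^k=z(\mathcal B\mathcal C)'=\mathcal B\mathcal C\,\frac{y(3-y)}{(1-y)^2}=\sum_{k\ge1}(2k+1)z^k\mathcal B\mathcal C^{2k+1}.$$
Multiplying by $\mathcal C^{M-n}$ and extracting the coefficient of $z^n$ gives $\sum_{k=1}^n(2k+1)\binom{n+M+1}{n-k}$. The result follows. ∎

## 6 Optimal General Matching in Heavy Traffic

We now drop the Poisson assumption and give every server a fixed capacity $c\ge1$. The servers form a stationary renewal process, and we choose the unit of length so that $c\mu=1$. The users are at $r_i=\tilde r_i/(1-\varepsilon)$, where $(\tilde r_i)_{i\in\mathbb Z}$ is an independent renewal sequence with $\tilde r_0=0$ and mean spacing one. The load is then $\lambda/(c\mu)=1-\varepsilon$.

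Assume that the spacings of the servers and of $\tilde r$ have fixed distributions with finite moments of all orders. Let $v_X$ and $v_Y$ be their respective squared coefficients of variation, and assume that
$$\sigma^2=v_Y+c\,v_X>0.$$
Let $\mathbb B$ be a standard Brownian bridge and let $Z,Z'$ be standard normal. These and $U$ are mutually independent.

**Theorem 5.** *Under these assumptions, let $\varphi(d)=|d|^\beta$ with $\beta>1$. Let $D_{\varepsilon,n}$ be the displacement of a uniformly chosen user in an optimal allocation of users $1,\dots,n$. Define*
$$D^*=\sigma^2|Z|\,\big(\mathbb B(U)-a_\varphi(\mathbb B)\big).$$
*For every bounded continuous $f$, and for $f=\varphi$,*
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\big|\mathbb E f(\varepsilon D_{\varepsilon,n})-\mathbb Ef(D^*)\big|=0.$$
*For $\beta=2$ we have $D^*\overset d=\sigma^2ZZ'/\sqrt{12}$, and the optimal cost per user is asymptotic to $\sigma^4/(12\varepsilon^2)$.*

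We first show that the limiting cost depends on the model only through $\sigma$, and then read it off from Theorem 3. Let $\Phi$ be the class of strictly convex costs of at most polynomial growth. For $\psi\in\Phi$, let $\mathrm{OPT}_n(\psi)$ be the minimum of $\sum_i\psi(\varepsilon d_i)$ over allocations of users $1,\dots,n$, where the $d_i$ are the displacements.

**Lemma 5.** *For $\psi\in\Phi$, the limit $\gamma_\varepsilon(\psi)=\lim_n\mathbb E[\mathrm{OPT}_n(\psi)]/n$ exists. As $\varepsilon\to0$ it converges to $\Gamma(\psi(\sigma^2\,\cdot))$, where the functional $\Gamma$ depends on neither the spacing distributions nor $c$.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 5.* **The cost.** To compute $\Gamma$, take Poisson users, equally spaced servers and $c=1$. Then $\sigma=1$ and $\rho=1-\varepsilon$. The sandwich argument in Theorem 2 applies equally to users $1,\dots,n$, and $\mathrm{OPT}_n(\psi)/n$ is bounded in $L^2$ by (12) below. Theorem 3 therefore gives
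$$\gamma_\varepsilon(\psi)=\sum_{k\ge1}p_k\,\mathbb E\min_a\int_0^1\psi(\varepsilon b_k(x)-a)\,dx,\qquad p_k=\frac\varepsilon\rho\,e^{-\rho k}\frac{(\rho k)^k}{k!},$$
where $b_k$ is the bridge (4) with $k$ unit gaps.

By Stirling's formula, $p_k\le(\varepsilon/\rho)e^{-k\varepsilon^2/2}/\sqrt{2\pi k}$. The ratio of the two sides tends to one uniformly for $\varepsilon^2k$ in compact subsets of $(0,\infty)$. Under the weights $p_k$, it follows that $\varepsilon^2k$ converges in law to $Z^2$, with all moments bounded.

The empirical process $b_k/\sqrt k$ converges in law to $\mathbb B$. All moments of its supremum norm are bounded, by the Dvoretzky–Kiefer–Wolfowitz inequality. Hence
$$\Gamma(\psi)=\mathbb E\min_a\int_0^1\psi\big(|Z|\,\mathbb B(x)-a\big)\,dx.\tag{10}$$
Together with Lemma 5, this proves the claim for $f=\varphi$ in the general model.

**The distribution.** Let $f$ be smooth with compact support in $\mathbb R\setminus\{0\}$. Then $\varphi+\delta f\in\Phi$ for small $|\delta|$. Using a $\varphi$-optimal allocation as a candidate for the perturbed cost gives
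$$\delta\,\mathbb Ef(\varepsilon D_{\varepsilon,n})\ge\frac{\mathbb E[\mathrm{OPT}_n(\varphi+\delta f)]-\mathbb E[\mathrm{OPT}_n(\varphi)]}n.$$

For a continuous function $g$, the map $\delta\mapsto\min_a\int_0^1(\varphi+\delta f)(g-a)$ has derivative $\int_0^1f(g-a_\varphi(g))$ at zero, because the minimizer is unique and continuous in $\delta$. Its difference quotients are bounded by $\|f\|_\infty$. By Lemma 5 and (10), as $n\to\infty$ and then $\varepsilon\to0$, the right side of the inequality therefore tends to $\delta\,\mathbb Ef(D^*)+o(\delta)$. Letting $\delta\to0$ from both sides proves the claim for this $f$.

Almost surely all level sets of $\mathbb B$ have Lebesgue measure zero, so $\mathbb P(D^*=0)=0$. Convergence for these test functions thus implies convergence for all bounded continuous $f$.

Finally, for $\beta=2$ and each fixed $x$, the variable $\mathbb B(x)-\int_0^1\mathbb B$ is centered normal with variance $1/12$. ∎

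## 7 Conclusion

With unit capacities and i.i.d. pieces, every local policy on the line has the same request distance distribution as on a balanced ring of random size. For Poisson users, this solves the optimal bidirectional policy for every strictly convex cost. For quadratic cost the answer is a formula of Pollaczek–Khinchine type, in which the placement of servers affects the cost only through three moments.

For larger capacities and general renewal users we obtained only the heavy traffic limit. Exact formulas at fixed load in those cases remain open.

## A Appendix

### A.1 Proof of Lemma 1

We first express each policy as the unique minimizer of a sum of weights $w(r,s)$ that take values in a totally ordered abelian group.

For the optimal policy, take $w(r,s)=(\varphi(s-r),(s-r)e_r)$ with the lexicographic order. Here the $e_r$ are unit vectors indexed by the users in order of marks.

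Each of the other four policies scans a well-ordered list of admissible pairs, and accepts a pair if both its members are free. NN and MTR sort the list by user, from left to right, and then by distance. GS and UGS sort it by distance. Take $w(r,s)=-e_{(r,s)}$, with the lexicographic order given by the list. The first pair on which another allocation differs from the policy's allocation is one that the policy accepts. So the policy minimizes the total weight.

In all five cases the following properties hold.

- Distinct allocations of the same users have distinct weights. Their comparison depends only on the pairs and marks involved, up to translation.
- If $(r,s')$ is admissible and $s$ lies strictly between $r$ and $s'$, then $(r,s)$ is admissible and $w(r,s)<w(r,s')$.

The second property shows that no request in a minimizer passes over an idle server.

Let $\eta$ and $\eta'$ be the minimizers before and after a user $r^0$ is added. Their symmetric difference consists of alternating paths and cycles. A component that does not contain $r^0$ can be switched in either allocation, and the switch would improve one of them. So the only component is a path $r^0,s^1,r^1,\dots,r^{p-1},s^p$. Here $\eta'(r^t)=s^{t+1}$ for $t\ge0$, $\eta(r^t)=s^t$ for $t\ge1$, and $s^p$ is idle under $\eta$.

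Suppose that some pair $(r^t,s^{t+1})$ passes over a server $s$ that is idle under $\eta$. Let $\eta''$ agree with $\eta'$ on $r^0,\dots,r^{t-1}$, send $r^t$ to $s$, and agree with $\eta$ elsewhere. This is an allocation, and
$$w(\eta')-w(\eta'')=\big[w(r^t,s^{t+1})-w(r^t,s)\big]+\sum_{q>t}\big[w(r^q,s^{q+1})-w(r^q,s^q)\big].$$
The first term is positive. The sum is nonnegative, because moving every $r^q$ with $q>t$ to $s^{q+1}$ is a feasible change of $\eta$. This contradicts the minimality of $\eta'$.

The path therefore stays in the cell of $r^0$ and ends at one of its end servers. On that cell, $\eta'$ must be the minimum-weight allocation to the interior servers and one end server. This depends only on the cell and $r^0$, so the policy is local.

For the optimal policy on a ring, regard a pair as a user together with a route to a server. The same argument applies to the resulting multigraph, including when only one server is idle. It shows that the successive minimizers on the ring are produced by the same rule as on the line. ∎

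### A.2 Proof of Lemma 5

Take $\varepsilon\le1/2$. Constants $C$ do not depend on $\varepsilon$ or $n$. Repeat each server $c$ times to obtain unit-capacity *slots* $\dots\le t_0\le0<t_1\le\cdots$. Seen from $r_i$, the network has the same law for every $i$. Define
$$\Lambda(x)=\max_{|i|\le x}|\tilde r_i-i|+\max_{|j|\le x}|t_j-j|.$$
The Doob and Marcinkiewicz–Zygmund inequalities give $\mathbb E[\Lambda(x)^q]\le C_qx^{q/2}$ for $x\ge1$ and $q\ge2$.

**Step 1: envelopes.** Let $j(i)=\min\{j:t_j>r_i\}$, and put
$$\eta^+(i)=i+\sup_{l\le i}\,(j(l)-l),\qquad\eta^-(i)=i+\inf_{l\ge i}\,(j(l)-1-l).$$
These are the stationary MTR allocation and its mirror image. Both $\eta^\pm(i)-i$ are nondecreasing, and $t_{\eta^-(i)}\le r_i<t_{\eta^+(i)}$.

By convexity, every block of consecutive users has a strictly increasing optimal allocation $\eta$. Replacing it by $\max(\eta^-,\min(\eta,\eta^+))$ keeps it strictly increasing and raises no user's cost. We may therefore assume $\eta^-\le\eta\le\eta^+$.

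Let $y\ge1$ be an integer. If $\eta^+(0)>y$, then $t_{y-l}\le r_{-l}$ for some $l\ge0$. If $\eta^-(0)<-y$, then $t_{l-y}>r_l$ for some $l\ge0$. In both cases
$$\Lambda(\max(y,l))\ge(1-\varepsilon)y+\varepsilon l.$$
Hence $\Lambda(2^my/\varepsilon)\ge2^{m-1}y$ for some integer $m\ge0$. Markov's inequality and summation over $m$ give
$$\mathbb P(\eta^+(0)>y)+\mathbb P(\eta^-(0)<-y)\le C_q(\varepsilon y)^{-q/2}.\tag{11}$$

Let $H_i=t_{\eta^+(i)}-t_{\eta^-(i)}$. Combining (11) with $\mathbb P(\Lambda(y)>y)\le C_qy^{-q/2}$ shows that all moments of $\varepsilon H_i$ are bounded. Thus the cost of user $i$, in any allocation between the envelopes, is at most
$$\zeta_i=\psi(\varepsilon H_i)+\psi(-\varepsilon H_i),\qquad\text{where }\mathbb E[\zeta_i^2]\le C.\tag{12}$$

We also need the bound
$$\mathbb P\big(\eta^-(i)-i<\eta^+(0)\big)\le C(\varepsilon^2i)^{-4},\qquad i\ge1.\tag{13}$$
We may assume $\varepsilon^2i\ge1$. Put $y=\lfloor\varepsilon i/2\rfloor$. The event in (13) implies that $\eta^+(0)>y$ or $\eta^-(i)-i<y$. The first case is covered by (11) with $q=8$. In the second, $t_{l+y}>r_l$ for some $l\ge i$, which forces $\Lambda(2l)\ge\varepsilon l/2$. Splitting $l$ into dyadic ranges and using Markov's inequality with $q=8$ gives (13).

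**Step 2: joining blocks.** The sequence $\mathbb E[\mathrm{OPT}_n]$ is superadditive. So $\gamma_\varepsilon$ exists and is at least $\mathbb E[\mathrm{OPT}_n]/n$.

For an upper bound, replace an optimal allocation $\eta$ of users $1,\dots,n$ by
$$\eta'(i)=\max\big(\eta(i),\,\eta^+(0)+i\big).$$
This allocation is strictly increasing, lies between the envelopes, and uses only slots in $(\eta^+(0),\eta^+(n)]$. The same construction on successive blocks of $n$ users therefore uses disjoint sets of slots.

User $i$ is moved only on the event in (13). By (12) and the Cauchy–Schwarz inequality, the expected extra cost per block is at most
$$C\sum_{i\ge1}\min\big(1,(\varepsilon^2i)^{-2}\big)\le C\varepsilon^{-2}.$$
Hence, for every $n$,
$$\mathbb E[\mathrm{OPT}_n]\le n\gamma_\varepsilon\le\mathbb E[\mathrm{OPT}_n]+C\varepsilon^{-2}.\tag{14}$$

**Step 3: one block.** Fix $\tau>0$ and let $n=\lfloor\tau/\varepsilon^2\rfloor$. Increasing allocations have the form $\eta(i)=i+k_i$, with $k_i$ a nondecreasing sequence of integers.

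Apply Donsker's theorem to $t_j-j$ and $\tilde r_i-i$, whose variance parameters are $cv_X$ and $v_Y$, and use a Skorokhod representation. For every fixed $A$ we obtain, almost surely,
$$\varepsilon(t_{i+k}-r_i)=W(\varepsilon^2i)+\varepsilon k+o(1),$$
uniformly over $1\le i\le n$ and $|k|\le A/\varepsilon$. Here $W$ is a Brownian motion with variance $\sigma^2$ and drift $-1$. Define
$$\Psi_\tau=\inf_{\kappa\text{ nondecreasing}}\int_0^\tau\psi\big(W(x)+\kappa(x)\big)\,dx.$$

Impose the restrictions $|\varepsilon k_i|\le A$ and $|\kappa|\le A$ on the two problems. Such monotone functions have total variation at most $2A$, so rounding them and replacing sums by integrals causes errors that vanish uniformly. The restricted value of $\varepsilon^2\mathrm{OPT}_n$ thus converges to the restricted value of $\Psi_\tau$.

The restriction on $\kappa$ has no effect once $A\ge\max_{[0,\tau]}|W|$. In the discrete problem, the envelopes give $\eta^-(0)\le k_i\le\eta^+(n)-n$. Both bounds are tight after multiplication by $\varepsilon$. This follows from (11), the stationarity of $\eta^+(i)-j(i)$, and the tightness of $\varepsilon(j(n)-n)$ given by Donsker's theorem. Letting $A\to\infty$, we see that $\varepsilon^2\mathrm{OPT}_n$ converges in law to $\Psi_\tau$. By (12) it is bounded in $L^2$, so the means converge as well.

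Now (14) gives
$$\frac{\mathbb E[\Psi_\tau]}\tau\le\liminf_{\varepsilon\to0}\gamma_\varepsilon\le\limsup_{\varepsilon\to0}\gamma_\varepsilon\le\frac{\mathbb E[\Psi_\tau]+C}\tau.$$
Therefore $\gamma_\varepsilon$ converges to $\lim_{\tau\to\infty}\mathbb E[\Psi_\tau]/\tau$. Denote this limit by $\Gamma(\psi)$ when $\sigma=1$. Since $W(\sigma^2x)/\sigma^2$ has variance parameter one and drift $-1$, the limit for general $\sigma$ is $\Gamma(\psi(\sigma^2\,\cdot))$. ∎
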